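# Maximal quadratic-free simplices and polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal lattice-free sets are polyhedra, and simplices are among their basic examples. We ask what survives of this when $S$ is given by one quadratic inequality whose homogenization has $n$ positive and $m$ negative eigenvalues. We prove that an $S$-free polytope lies in a maximal $S$-free polyhedron if and only if the homogenized quadratic has rank at most $n-m$ on every face whose relative interior meets $S$. We also characterize the simplices that are maximal. They touch $S$ along a flag triangulation of the $(m-1)$-sphere, and all such triangulations occur if and only if $m\le 3$. These simplices yield exposed rays of the copositive cone that generalize the Horn matrix, and every strictly copositive matrix factors through one of them.

## 1 Introduction

Let $S\subseteq\mathbb R^p$ be closed, and let $\bar s\notin S$ be a vertex of a linear relaxation of an optimization problem over $S$. An *intersection cut* [Tuy64, Bal71] separates $\bar s$ using an *$S$-free* set around it, that is, a closed convex set with no point of $S$ in its interior. Enlarging this set can only improve the cut, so one looks for maximal ones. We consider
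$$S=\{s\in\mathbb R^p : q(s)\le 0\},$$
where $q$ is a quadratic function that takes both signs.

Every intersection cut is already produced by some $S$-free polyhedron. When $S$ is a lattice, enlarging that polyhedron to a maximal set gives a polyhedron again [Lov89]. The maximal quadratic-free sets of Muñoz and Serrano [MS19], in contrast, are typically curved. This raises the question of whether curvature can be avoided. *Which quadratic-free polyhedra can be enlarged to maximal sets with finitely many facets, and when is a simplex enough?*

### 1.1 Literature review

Maximal quadratic-free sets were introduced in [MS19]. Muñoz, Paat and Serrano described all of them through non-expansive maps, first for homogeneous quadratics [MPS25] and then in general [MPS26]. In [MPS25] they also showed that a non-expansive map defines a polyhedron exactly when it is piecewise isometric, and gave examples with arbitrarily many facets. These results are our starting point. They do not say whether a prescribed $S$-free set has a polyhedral maximal enlargement, or which combinatorial types occur.

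Brehm [Bre81] proved that a non-expansive map on a finite subset of Euclidean space extends to a piecewise isometry; see also [AT08]. We adapt his construction. It handles finitely many interpolation conditions. Containing a given polyhedron imposes inequalities at every point of the domain, and these have no slack where the polyhedron touches $S$.

Hildebrand [Hil17] generalized the Horn matrix to extreme copositive matrices whose zeros follow a cyclic pattern. Our simplices with $m=2$ and at least five vertices give matrices of his type. We also use two theorems on flag spheres, due to Volodin [Vol12] and to Davis, Januszkiewicz and Lafont [DJL12].

### 1.2 Contribution

Our main result is an exact criterion for the existence of a polyhedral maximal enlargement (Theorems 5 and 6). It involves only the ranks of the quadratic on the faces that touch $S$. In particular, maximal polyhedra approximate every intersection cut when $n\ge m$, and they do not exist when $n<m$.

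For simplices, we deduce from [MPS25] a maximality test that uses only the inertia of a matrix and the sign pattern of its inverse (Theorem 2). The test attaches a flag sphere to each maximal simplex. We show that every flag sphere of dimension at most two occurs, and that this fails in each higher dimension (Theorem 4).

Two consequences concern copositive matrices. Each indecomposable maximal simplex gives an exposed ray of the copositive cone (Theorem 3). Every strictly copositive matrix is obtained from a maximal simplex by a positive linear substitution (Theorem 7).

### 1.3 Notation

All $S$-free sets are assumed to be full-dimensional. On $V=\mathbb R^n\times\mathbb R^m$ we set
$$\langle (x,y),(x',y')\rangle=x^{\mathsf T}x'-y^{\mathsf T}y',\qquad Q(v)=\langle v,v\rangle,\qquad \pi(x,y)=y,$$
and $S^h=\{v: Q(v)\le0\}$. A *diagonalization* identifies any nondegenerate quadratic space of inertia $(n,m)$ with $V$. We assume $n,m\ge1$, except for auxiliary spaces arising in proofs.

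A vector is *positive*, *null* or *negative* according to the sign of $Q$. Orthogonality refers to $\langle\cdot,\cdot\rangle$, while $\|\cdot\|$ is the Euclidean norm. For $X\subseteq V$, let
$$X^*=\{w:\langle w,v\rangle\ge0\text{ for all }v\in X\},$$
and let $\operatorname{rk}X$ be the rank of $Q$ on the span of $X$. We call $X$ *isotropic* if $\operatorname{rk}X=0$. The smallest face of a cone $K$ that contains $v$ is $F_K(v)$.

A symmetric matrix $A$ is *copositive* if $\lambda^{\mathsf T}A\lambda\ge0$ for all $\lambda\ge0$, and *strictly* so if equality forces $\lambda=0$. A simplicial complex is *flag* if its faces are exactly the cliques of its graph.

### 1.4 Outline

Section 2 studies where a free cone touches $S^h$, and Section 3 treats simplices. Sections 4 and 5 prove the enlargement criterion for homogeneous and non-homogeneous quadratics. Section 6 proves the factorization, and Section 7 lists open questions. Two technical proofs are in the appendix.

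## 2 Preliminaries

We call a closed convex cone $K\subseteq V$ *nonnegative* if $Q\ge0$ on $K$. It need not be full-dimensional. Its *zeros* form the set $Z(K)=K\cap S^h$.

**Lemma 1.** *Let $K$ be nonnegative.*

*(a) $Z(K)\subseteq K^*$, and any two zeros satisfy $\|x-x'\|\le\|y-y'\|$. Thus $\pi$ maps $Z(K)$ homeomorphically onto its image.*

*(b) If $w\in K^*$ is orthogonal to $v\in K$, then it is orthogonal to $F_K(v)$.*

*(c) If $z$ is a zero, then $Q$ is positive semidefinite on the span of $F_K(z)$. Hence each null vector of this face is orthogonal to the whole face.*

*(d) If $K$ is polyhedral, then $Z(K)$ is a finite union of isotropic polyhedral cones, which we call cells.*

*Proof.* For a zero $z$ and $v\in K$, we have $Q(z+tv)=2t\langle z,v\rangle+t^2Q(v)\ge0$ for $t>0$. So $z\in K^*$, and two zeros satisfy $Q(z-z')=-2\langle z,z'\rangle\le0$. This is (a). Part (b) holds because $v$ is in the relative interior of $F_K(v)$. For (c), the displayed expression is nonnegative for all $v$ in the span of $F_K(z)$ and small $t$ of either sign. For (d), take the cones $F\cap F^\perp$, with $F$ a face of $K$. ∎

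By (c), a full-dimensional closed convex cone is $S^h$-free if and only if it is nonnegative.

### 2.1 Maximal cones and their zeros

**Definition 1.** A *null graph* is a set $\Lambda$ of null vectors with pairwise nonnegative products such that $\pi(\Lambda)=\mathbb R^m$. It is *polyhedral* if it is a finite union of polyhedral cones.

Equivalently, $\Lambda$ is the graph of a non-expansive, norm-preserving map $y\mapsto x$. We write $\Lambda(y)$ for its point above $y$. In pseudo-Riemannian geometry these objects appear as non-positive spheres [BK23].

We will repeatedly use the following consequence of $Q(v)=Q(v-w)+2\langle v,w\rangle-Q(w)$:
$$\pi(v)=\pi(w),\quad Q(w)\le0,\quad \langle v,w\rangle\ge0\quad\Longrightarrow\quad Q(v)\ge\|v-w\|^2. \tag{1}$$

**Lemma 2.** *If $\Lambda$ is a null graph, then $\Lambda^*$ is an inclusion-wise maximal nonnegative cone and $Z(\Lambda^*)=\Lambda$. Moreover, $\Lambda^*$ is polyhedral if and only if $\Lambda$ is.*

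*Proof.* We have $\Lambda\subseteq\Lambda^*$. Applying (1) to $v\in\Lambda^*$ and $w=\Lambda(\pi(v))$ gives nonnegativity and $Z(\Lambda^*)=\Lambda$. By Lemma 1(a), every nonnegative cone containing $\Lambda$ lies in $\Lambda^*$. The last statement follows from Lemma 1(d). ∎

In particular, null graphs are invariant under positive scaling. The converse of the lemma is known.

**Theorem 1** ([MPS25, Theorems 1.1 and 1.2]). *The maximal $S^h$-free sets are the full-dimensional cones $\Lambda^*$, where $\Lambda$ is a null graph.*

By Zorn's lemma, $K^*$ therefore contains a null graph whenever $K$ is full-dimensional and nonnegative.

### 2.2 Local structure

**Definition 2.** A zero $z$ of $K$ is *inner* if $\pi(z)$ lies in the interior of $\pi(Z(K))$.

By invariance of domain, $z$ is inner exactly when it lies in a subset of $Z(K)$ homeomorphic to an open subset of $\mathbb R^m$. Also, $Z(K)$ is a null graph exactly when $0$ is inner. Thus neither notion depends on the diagonalization.

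For a zero $z\ne0$, the space $V_z=z^\perp/\mathbb Rz$ has inertia $(n-1,m-1)$. Let $\rho:z^\perp\to V_z$ be the quotient map and put $K_z=\rho(K\cap z^\perp)$. The following lemma is proved in the appendix.

**Lemma 3.** *Let $K$ be a nonnegative polyhedral cone. For orthogonal zeros $z\ne0$ and $u$:*

*(a) If $z$ is inner, then so is $z+u$.*

*(b) If $z+u$ is inner, then $\rho(u)$ is an inner zero of $K_z$.*

*(c) $F_{K_z}(\rho(u))\subseteq\rho(F_K(z+u))$.*

*In addition:*

*(d) Every limit $z'$ of inner zeros satisfies $\operatorname{rk}F_K(z')\le n-m$.*

## 3 Maximal quadratic-free simplices

Let $T\subseteq\mathbb R^{d-1}$ be a simplex with vertices $s_1,\dots,s_d$. Define the symmetric matrix $A$ by
$$q\Big(\sum_i\lambda_is_i\Big)=\lambda^{\mathsf T}A\lambda\qquad\text{whenever }\sum_i\lambda_i=1.$$
It represents the homogenization of $q$. Let $m$ be its number of negative eigenvalues.

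For a symmetric, entrywise nonnegative matrix $N$ with zero diagonal, let $\Delta(N)$ be the flag complex of the index sets $\sigma$ such that $N_{ij}=0$ for all $i,j\in\sigma$.

### 3.1 A test for maximality

**Theorem 2.** *The simplex $T$ is maximal $S$-free if and only if*

1. *$A$ is invertible,*
2. *$N=A^{-1}$ is entrywise nonnegative with zero diagonal, and*
3. *$\Delta(N)$ is a triangulation of the $(m-1)$-sphere.*

*In this case $T\cap S$ is a copy of $\Delta(N)$. The barycentric coordinates of its vertices are the normalized columns of $N$.*

*Proof.* Taking closed conic hulls and slices, $T$ is maximal $S$-free if and only if $\mathbb R^d_+$ is maximal free for $\{\lambda:\lambda^{\mathsf T}A\lambda\le0\}$. Here we use that a cone strictly containing $\mathbb R^d_+$ has a point with a negative coordinate and coordinate sum $1$. Adding $\ker A$ to a free set keeps it free, so maximality forces $A$ to be invertible.

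Give $\mathbb R^d$ the form $\langle\lambda,\mu\rangle=\lambda^{\mathsf T}A\mu$, and let $a_i$ be the columns of $N$. Then $\langle a_i,\lambda\rangle=\lambda_i$ and $\langle a_i,a_j\rangle=N_{ij}$. In particular,
$$K:=\operatorname{cone}(a_1,\dots,a_d)=(\mathbb R^d_+)^*.$$
Under condition 2, $K$ is nonnegative and
$$Z(K)=\bigcup_{\sigma\in\Delta(N)}\operatorname{cone}(a_i:i\in\sigma). \tag{2}$$
By Lemma 1(a), $\pi$ then induces an embedding of $\Delta(N)$ in the unit sphere of $\mathbb R^m$.

Suppose the orthant is maximal. Then it equals $\Lambda^*$ for a polyhedral null graph $\Lambda$, so $K=\operatorname{cone}\Lambda$. The extreme vectors $a_i$ thus lie in $\Lambda$, which gives condition 2. As $\Lambda\subseteq Z(K)$, the embedding is onto, which gives condition 3.

Conversely, a sphere does not embed in a proper subset of itself. So conditions 1–3 make $Z(K)$ a null graph. By Lemma 2, $\mathbb R^d_+=Z(K)^*$ is maximal and has zero set (2). ∎

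We call a matrix $A$ satisfying conditions 1–3 a *sphere matrix*.

**Example 1.** The Horn matrix is the circulant matrix with first row $(1,-1,1,1,-1)$. Its inverse is circulant with first row $\frac12(0,0,1,1,0)$ and has two negative eigenvalues. Since $\Delta(N)$ is a pentagon, the standard $4$-simplex is maximal free for the Horn form.

**Remark 1.** Since $\Delta(N)$ always embeds in the $(m-1)$-sphere, condition 3 is equivalent to $\tilde H_{m-1}(\Delta(N);\mathbb Z_2)\ne0$, by Alexander duality. For rational data and fixed $m$, maximality is therefore decidable in polynomial time. In contrast, $S$-freeness of $T$ amounts to copositivity of $A$, which is co-NP-complete already for $m=2$ [SQP26, Corollary 3].

### 3.2 The contact set determines the quadratic

The matrix $N$ is irreducible exactly when $\Delta(N)$ is not a join. In that case, the zeros leave no freedom in $A$. The proof follows the usual test for extremality [DH16].

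**Theorem 3.** *Let $A$ be a sphere matrix with $m\ge2$ and $N=A^{-1}$ irreducible. Then $A$ spans an exposed ray of the copositive cone. It is not the sum of a positive semidefinite matrix and a nonnegative matrix.*

*Proof.* The linear functional
$$A'\mapsto\sum_{i,j\,:\,N_{ij}=0}(a_i+a_j)^{\mathsf T}A'(a_i+a_j)$$
is nonnegative on copositive matrices and vanishes at $A$. Suppose it vanishes at a copositive $A'$. Then $a_j^{\mathsf T}A'a_i=0$ whenever $N_{ij}=0$. Also $A'a_i\ge0$, because $a_i$ minimizes the form over the orthant.

For $k\ne i$ there is a $j$ with $N_{ij}=0<N_{jk}$. If $N_{ik}>0$, take $j=i$. Otherwise choose a facet $\sigma$ of $\Delta(N)$ containing $i$ and $k$, and let $(\sigma\setminus\{k\})\cup\{j\}$ be the other facet through $\sigma\setminus\{k\}$. Since $\sigma\cup\{j\}$ is not a face, $N_{jk}>0$.

The $k$th entry of $a_j$ is positive, so $(A'a_i)_k=0$. Hence $A'N=D$ is diagonal. Symmetry of $A'=DA$ gives $DN=ND$, and irreducibility makes $D$ a scalar matrix.

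Finally, an extreme matrix with a decomposition as in the statement is positive semidefinite or has a single pair of nonzero entries. It then has at most one negative eigenvalue. ∎

When $\Delta(N)$ is a cycle of length at least five, the zeros $a_i+a_{i+1}$ have the circulant supports of [Hil17], where extremality was first proved. The next result supplies examples whose zero sets are two-dimensional.

### 3.3 Which spheres occur

**Theorem 4.** *For $m\le3$, every flag triangulation of the $(m-1)$-sphere is $\Delta(A^{-1})$ for some sphere matrix $A$. For each $m\ge4$, this is false.*

*Proof.* We use the following observation. With $K$ as in (2) and $z=a_h$, the cone $K_z$ is generated by the independent vectors $b_j=\rho(a_j)$, where $j$ ranges over the neighbors of $h$. Its zero set is the cone over the link of $h$. By Lemma 3(b) with $u=0$, this set is a null graph in $V_z$.

**Case 1: $m\le3$.** The direct sum of $m$ copies of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ realizes the boundary of the cross-polytope. This settles $m=1$. For $m=2,3$, every flag sphere reduces to that boundary by edge contractions through flag spheres. This is clear for cycles, and it is [Vol12, Theorem 1 and Corollary 1] for $2$-spheres. It thus suffices to undo one contraction $\Delta'\to\Delta(N)$.

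Let $h$ be the merged vertex. Its neighbors split as $E\cup L_+\cup L_-$. In $\Delta'$, vertex $h$ is adjacent to $E\cup L_+$ and to a new vertex $d+1$, whose other neighbors are $E\cup L_-$.

- If $m=2$, then $E=\emptyset$ and $L_\pm$ are single vertices.
- If $m=3$, then $E=\{k,l\}$ cuts the link of $h$ into the paths $L_\pm$. These are nonempty because degrees in $\Delta'$ are at least four. By flagness, $N_{kl}>0$.

We claim that there is a negative vector $w\perp a_h$ such that $g_j=\langle w,a_j\rangle$ is zero on $E$, positive on $L_+$ and negative on $L_-$. For $m=2$, the projection $\pi$ of $V_z$ sends the two vectors $b_j$ to opposite half-lines. For $m=3$, the vector $b_k+b_l$ is positive, so we can diagonalize $V_z$ with $\pi(b_k+b_l)=0$. The rays through $\pi(b_k)$ and $\pi(b_l)$ then form a line. Since the cone over the link maps homeomorphically onto $\mathbb R^2$, the paths $L_\pm$ go to opposite open half-planes. In both cases we can take $\rho(w)=(0,y)$ for a suitable normal vector $y$.

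Adjoin an orthogonal direction $f$ with $Q(f)=-Q(w)>0$. The basis $a_1,\dots,a_d,w+f$ has Gram matrix
$$G=\begin{pmatrix}N&g\\g^{\mathsf T}&0\end{pmatrix},$$
which is invertible with $m$ negative eigenvalues. For $j\in L_-$, replace the zero entries $(h,j)$ and $(j,h)$ by $-\varepsilon g_j>0$. For small $\varepsilon>0$, the resulting matrix $G_\varepsilon$ has the same inertia.

Let $N'$ be the matrix of $G_\varepsilon$ in the basis $e_1,\dots,e_d,e_h+\varepsilon e_{d+1}$. Its diagonal is zero, and
$$N'_{d+1,j}=(G_\varepsilon)_{hj}+\varepsilon g_j\qquad(j\le d).$$
For small $\varepsilon$, this vanishes on $\{h\}\cup E\cup L_-$ and is positive elsewhere. Hence $N'\ge0$ and $\Delta(N')=\Delta'$.

**Case 2: $m\ge4$.** First let $m=4$, and let $1,2,3,4$ be an induced cycle of $\Delta(N)$. The vectors $a_1+a_3$ and $a_2+a_4$ are positive and orthogonal, so some diagonalization puts both in $\ker\pi$. The resulting homeomorphism onto the $3$-sphere sends the cycle to a great circle. Thus every induced $4$-cycle is unknotted. However, by [DJL12, Theorem 3], some flag $3$-sphere has an induced $4$-cycle that is a trefoil knot.

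For $m>4$, suspend this sphere $m-4$ times. If the result came from a sphere matrix, passing to links $m-4$ times would give a null graph that is a cone over the same $3$-sphere. The products between its generators are unchanged, so the same contradiction applies. ∎

## 4 Polyhedral enlargements for homogeneous quadratics

We now turn to polyhedra that are not yet maximal. Lemma 3(d) suggests the condition
$$\operatorname{rk}F_K(z)\le n-m\qquad\text{for every }z\in Z(K). \tag{R}$$
Since $0\in Z(K)$, it includes $n\ge m$. Our goal is to show that (R) is the only obstruction.

### 4.1 Folding and approximation

The null case of the next lemma is Brehm's extension step [Bre81], written for null graphs.

**Lemma 4.** *Let $\Lambda$ be a null graph, and let $u$ satisfy $Q(u)\ge0$ and $-u\notin\Lambda$. There is a null graph $\Lambda'$ with*
$$\Lambda\cap\{u\}^*\subseteq\Lambda'\subseteq(\Lambda+\mathbb R_+u)\cap\{u\}^*.$$
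*It is polyhedral if $\Lambda$ is, and it contains $u$ if $Q(u)=0$.*

*Proof.* If $Q(u)>0$, diagonalize so that $\pi(u)=0$. Replace each $w\in\Lambda$ with $\langle u,w\rangle<0$ by its reflection $w-2\langle u,w\rangle u/Q(u)$. No pairwise product decreases, and $\pi(w)$ and $Q(w)$ are unchanged.

If $Q(u)=0$, put
$$\Lambda'=(\Lambda\cap\{u\}^*)\cup\big((\Lambda\cap u^\perp)+\mathbb R_+u\big).$$
These vectors are null and have nonnegative products. To see that $\pi$ is onto, suppose $\langle u,\Lambda(y)\rangle<0$. As $t\to\infty$,
$$t^{-1}\langle u,\Lambda(y-t\pi(u))\rangle\to\langle u,\Lambda(-\pi(u))\rangle=\tfrac12\|u+\Lambda(-\pi(u))\|^2>0.$$
So for some $t>0$ the vector $w=\Lambda(y-t\pi(u))$ is orthogonal to $u$. Then $w+tu\in\Lambda'$ lies above $y$. ∎

Inserting the points of a fine net gives polyhedral approximations that preserve strict inequalities. The precise statement follows, and its proof is in the appendix.

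**Lemma 5.** *Let $n\ge m\ge1$, and let $K$ be a pointed nonnegative polyhedral cone. Let $v_1,\dots,v_r\in K\setminus\{0\}$, and suppose that every zero $z\neq0$ orthogonal to some $v_j$ is inner. Then there is a polyhedral null graph $\Lambda\supseteq Z(K)$ such that $\langle v_j,w\rangle>0$ for all $j$ and all $w\in\Lambda\setminus Z(K)$.*

### 4.2 Handling the faces that touch $S^h$

To apply Lemma 5, we enlarge $K$ until its zeros become inner. This creates new zeros, which may again violate the hypothesis. The point of the proof is that two rounds of enlargement suffice. The first round establishes the property
$$F_K(z)\text{ is isotropic for every zero }z\text{ that is not inner.} \tag{I}$$
Under (I), the second round creates no harmful zeros. To express this, call a set $X$ *strict for $K$* if every element of $X$ that is orthogonal to some positive vector of $K$ belongs to $K$.

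**Proposition 1.** *Let $K$ be a nonnegative polyhedral cone satisfying (R). Then $K^*$ contains a polyhedral null graph. If $K$ also satisfies (I), this graph can be chosen strict for $K$.*

*Proof.* We use induction on $\dim V$. If $0$ is inner, which includes the case $m=0$, take $Z(K)$. Assume from now on that $0$ is not inner.

By Lemma 3(b,c), each $K_z$ inherits (R), and it inherits (I) when $K$ satisfies it. So $K_z^*$ contains a polyhedral null graph $\Lambda_z$, which we take strict for $K_z$ under (I).

**Step 1: removing lines.** Suppose $K$ contains a line $\mathbb Rz$. If $Q(z)=0$, then $\pm z\in K^*$, so $K=\rho^{-1}(K_z)$. The null graph $\rho^{-1}(\Lambda_z)$ has the required properties.

If $Q(z)>0$, then (I) fails at $0$, and $K=\mathbb Rz+(K\cap z^\perp)$. Passing to $z^\perp$ lowers both $n$ and the rank of each face by one. Induction gives a polyhedral null graph in $z^\perp$, and it lies in $K^*$. We may thus assume that $K$ is pointed.

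**Step 2: making one zero inner.** Fix a zero $z\neq0$. Choose $u_i\in z^\perp$ whose images are the generators of the cells of $\Lambda_z$. Put
$$w_i=z+\varepsilon u_i,\qquad K^+=K+\operatorname{cone}\{w_i\}.$$
For small $\varepsilon>0$, the cone $K^+$ is pointed and:

- (i) $\langle v,w_i\rangle\ge0$ for $v\in K$, with equality only if $\langle v,z\rangle=\langle v,u_i\rangle=0$.
- (ii) $w_i\in K$ whenever $\rho(u_i)\in K_z$.

It suffices to check (i) on the finitely many generators $v$ of $K$. Either $\langle v,z\rangle>0$, or $\rho(v)\in K_z$ and hence $\langle v,u_i\rangle\ge0$. For (ii), if $u_i+tz\in K$, write $w_i=(1-\varepsilon t)z+\varepsilon(u_i+tz)$.

The $w_i$ are null and $\langle w_i,w_j\rangle=\varepsilon^2\langle u_i,u_j\rangle\ge0$, so $K^+$ is nonnegative. Its zero set contains a neighborhood of $z$ in $\rho^{-1}(\Lambda_z)\cong\mathbb R^m$. Hence $z$ is inner in $K^+$.

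Let $z'=k+\sum_it_iw_i$ be a zero of $K^+$, with $k\in K$ and $t_i\ge0$. All terms in the expansion of $Q(z')$ are nonnegative, so
$$k\in Z(K),\qquad\langle k,w_i\rangle=0\ \text{ whenever }t_i>0. \tag{3}$$

*The cone $K^+$ satisfies (R).* If $\langle z',z\rangle=0$, then $z'$ is the limit of the zeros $\delta z+z'$ as $\delta\downarrow0$. These are inner by Lemma 3(a), so Lemma 3(d) applies. If $\langle z',z\rangle>0$, then $\langle k,z\rangle>0$. By (i) and (3), no representation of $z'$ uses any $w_i$. Hence $F_{K^+}(z')=F_K(z')$.

*If $K$ satisfies (I), then $Z(K^+)$ is strict for $K$ and $K^+$ satisfies (I).* By (i), (ii) and the strictness of $\Lambda_z$, the set $\{w_i\}$ is strict for $K$. Suppose a positive $v\in K$ is orthogonal to $z'$. Since $k$ and the $w_i$ lie in $K^*$, the vector $v$ is orthogonal to each $w_i$ with $t_i>0$. Therefore $z'\in K$.

Next suppose that $F=F_{K^+}(z')$ is not isotropic. By Lemma 1(c), it contains a positive generator of $K$, and each $w_i\in F$ is orthogonal to that generator. These $w_i$ lie in $K$, so $F=F_K(z')$. By (I), $z'$ is inner in $K$, and hence in $K^+$.

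**Step 3: one round.** Apply Step 2 successively at the nonzero generators of the cells of $Z(K)$. This gives a pointed nonnegative cone
$$K'=K+\operatorname{cone}W,\qquad W\subseteq Z(K')\text{ finite},$$
that satisfies (R). By Lemma 3(a), every point of $Z(K)\setminus\{0\}$ is inner in $K'$. If $K$ satisfies (I), then $Z(K')$ is strict for $K$, as one sees by going back through the steps.

**Step 4: conclusion under (I).** Choose a positive vector $v_j$ in the relative interior of each non-isotropic face of $K$. A point of $Z(K')\setminus\{0\}$ orthogonal to some $v_j$ lies in $K$, so it is inner in $K'$. Let $\Lambda$ be given by Lemma 5 for $K'$ and these vectors.

Each extreme ray of $K$ is spanned by some $v_j$ or by a zero, which lies in $\Lambda$. Hence $\Lambda\subseteq K^*$. If $w\in\Lambda$ is orthogonal to a positive $v\in K$, then it is orthogonal to some $v_j$, by Lemma 1(b). This forces $w\in Z(K')$, and so $w\in K$. Thus $\Lambda$ is strict for $K$.

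**Step 5: conclusion in general.** It suffices to show that $K'$ satisfies (I), since the case just proved then applies to $K'$. Let $z'$ be a zero of $K'$ whose face is not isotropic. By Lemma 1(c), this face is not generated by elements of $W$. So $z'=k+w$ with $k\in K\setminus\{0\}$ and $w\in\operatorname{cone}W$. The three terms of
$$0=Q(k)+2\langle k,w\rangle+Q(w)$$
are nonnegative, so $k$ and $w$ are orthogonal zeros. Since $k$ is inner in $K'$, so is $z'$. ∎

**Theorem 5.** *An $S^h$-free polyhedral cone $K$ is contained in a maximal $S^h$-free polyhedron if and only if it satisfies (R).*

*Proof.* Under (R), take $\Lambda^*$ with $\Lambda$ from Proposition 1. Conversely, let $C=\Lambda^*\supseteq K$ be polyhedral. Every zero $z$ of $K$ is an inner zero of $C$, and $F_K(z)\subseteq F_C(z)$. Lemma 3(d) gives (R). ∎

## 5 Polyhedral enlargements for non-homogeneous quadratics

After homogenizing and diagonalizing as in [MS19], we consider
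$$S=S^h\cap H,\qquad H=\{v:\langle u,v\rangle=1\},\quad u\ne0,$$
with interiors taken relative to $H$.

**Remark 2.** If the homogenization is singular, maximal sets are cylinders, and projecting out the free directions leaves either this form or $S^h$ [MPS26, Section 2.1]. Theorems 5 and 6 therefore cover every quadratic inequality.

**Theorem 6.** *An $S$-free polyhedron $P\subseteq H$ is contained in a maximal $S$-free polyhedron if and only if $K=\operatorname{cl}\operatorname{cone}P$ satisfies (R).*

*Proof.* The $S$-free sets correspond to the full-dimensional nonnegative cones in the half-space $\{u\}^*$. Call these cones *admissible*. Given an admissible $K_0$ and a null graph $\Lambda\subseteq K_0^*$, we construct a maximal admissible cone $C\supseteq K_0$. It has the form found in [MPS26].

**Case 1: $Q(u)<0$.** Diagonalize so that $u\in\{0\}\times\mathbb R^m$. Put $\Lambda_+=\Lambda\cap\{u\}^*$ and $C=\Lambda_+^*\cap\{u\}^*$. Since $\langle u,v\rangle$ depends only on $\pi(v)$, we have $\Lambda(\pi(v))\in\Lambda_+$ for $v\in C$. By (1), $C$ is nonnegative and $Z(C)=\Lambda_+$.

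**Case 2: $Q(u)\ge0$.** We have $u\in K_0^*$ and $-u\notin K_0^*$. By Lemma 4, we may replace $\Lambda$ by a null graph $\Lambda_+\subseteq K_0^*\cap\{u\}^*$. Again $C=\Lambda_+^*\cap\{u\}^*$ is nonnegative and $Z(C)=\Lambda_+$.

In both cases, an admissible cone containing $C$ lies in $\Lambda_+^*$ by Lemma 1(a). So $C$ is maximal. It is polyhedral if $\Lambda$ is, and Proposition 1 gives sufficiency.

For necessity, let $K_0\supseteq K$ be a maximal admissible cone that is polyhedral. Then $K_0=C$, so $\pi(Z(K_0))$ is a half-space or all of $\mathbb R^m$. Every zero of $K_0$ is thus a limit of inner zeros. Lemma 3(d) gives (R) for $K_0$, and hence for $K$. ∎

Specializing (R) gives three simple cases.

**Corollary 1.**

*(a) If $n<m$, no maximal $S$-free set is a polyhedron.*

*(b) If $n\ge m$, every polytope disjoint from $S$ lies in the interior of a maximal $S$-free polyhedron.*

*(c) If $n=m$, an $S$-free polytope lies in a maximal $S$-free polyhedron if and only if every face whose relative interior meets $S$ is contained in $S$.*

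For (b), apply the theorem to a slightly larger polytope. Now consider an intersection cut with step lengths $t_j\in(0,\infty]$ along the rays from $\bar s$. For any $0<t_j'<t_j$, the simplex with step lengths $t_j'$ misses $S$. Hence, when $n\ge m$, some maximal polyhedron yields a cut with step lengths at least $t_j'$.

**Example 2.** The bilinear constraint $s_3\le s_1s_2$ has $n=m=2$. Consider the tetrahedron
$$P=\{(t+b,\,-t,\,a+b): a,b\ge0,\ |t|+a+b\le1\}.$$
On $P$ we have $s_3-s_1s_2=a+b(1+t)+t^2$, so $P$ is $S$-free. The edge $a=b=0$ meets $S$ only at its midpoint. Thus no maximal $S$-free set containing $P$ is a polyhedron. Yet every polytope in the interior of $P$ has a polyhedral maximal enlargement.

## 6 On factoring through maximal simplices

If new variables may enter the quadratic as a sum of squares, then simplicial cones can replace polyhedral ones, as long as the given pointed cone meets $S^h$ only at the origin. We state this in terms of matrices.

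**Theorem 7.** *Let $m\ge2$, and let $A$ be symmetric with at most $m$ negative eigenvalues. Then $A$ is strictly copositive if and only if*
$$A=B^{\mathsf T}MB,$$
*where $B$ is entrywise positive and $M$ is a sphere matrix with exactly $m$ negative eigenvalues.*

*Proof.* The form of a sphere matrix is positive on the open orthant, which gives sufficiency.

For necessity, choose $n\ge m$ and vectors $v_1,\dots,v_r\in V$ with Gram matrix $A$. They are nonzero and generate a pointed nonnegative cone whose only zero is $0$. Lemma 5 gives a polyhedral null graph $\Lambda$ with $\langle v_j,\cdot\rangle>0$ on $\Lambda\setminus\{0\}$. We perturb it into one whose generators form a basis of a larger space.

**Refining the cells.** Consider a complete simplicial fan in $\mathbb R^m$ with ray generators $\beta_1,\dots,\beta_d$. Call it *liftable* if some positive definite matrix $X$ satisfies $X_{ij}=\beta_i^{\mathsf T}\beta_j$ whenever $\beta_i$ and $\beta_j$ lie in a common cone. The fan of orthants is liftable with $X=I$.

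Subdividing an edge at $\beta_0=s\beta_1+t\beta_2$, with $s,t>0$, preserves liftability. Indeed, $X$ extends to a positive semidefinite matrix with the required entries and with kernel spanned by $c=e_0-se_1-te_2$. The entry $(1,2)$ is no longer prescribed. Increasing it slightly makes the matrix positive definite, because $c_1c_2>0$.

Given a linear hyperplane, subdivide each edge that crosses it at the crossing point. This standard procedure creates no new crossing edges. Applying it to the facet hyperplanes of the projected $m$-dimensional cells of $\Lambda$, we obtain a liftable fan on whose cones $\Lambda(\cdot)$ is linear.

**Making the generators independent.** Write $\Lambda(\beta_i)=(\gamma_i,\beta_i)$, and let $\xi_i\in\mathbb R^d$ have Gram matrix $X$. In $V'=\mathbb R^{d+n}\times\mathbb R^m\supseteq V$, put
$$a_i=(\sqrt\varepsilon\,\xi_i,\ \sqrt{1-\varepsilon}\,\gamma_i,\ \beta_i).$$
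These vectors are independent, and $\langle a_i,v_j\rangle>0$ for small $\varepsilon>0$. The piecewise linear map $\beta_i\mapsto(\sqrt\varepsilon\,\xi_i,\sqrt{1-\varepsilon}\,\gamma_i)$ is continuous and is a linear isometry on each cone. It is therefore non-expansive, and its graph $\Lambda'$ is a null graph.

Let $U$ be the span of the $a_i$. Since $U^\perp\subseteq(\Lambda')^*$, we have $Q\ge0$ on $U^\perp$. A null $z\in U^\perp$ satisfies $\pm z\in\Lambda'\subseteq\operatorname{cone}\{a_i\}$, so $z=0$. Hence $U^\perp$ is positive definite, and the Gram matrix $N$ of the $a_i$ is invertible with $m$ negative eigenvalues. It is nonnegative with zero diagonal, and by (2) the cone over $\Delta(N)$ is $\Lambda'$. Thus $N^{-1}$ is a sphere matrix.

**Making the generators span.** Suppose $f\in U^\perp$ has $Q(f)=1$. Since $m\ge2$, the complex $\Delta(N)$ has an edge, say $\{1,2\}$. The Gram map is a submersion at every basis of $U$. So for small $\delta>0$ there is a basis $a_i'$ of $U$, tending to $a_i$ as $\delta\to0$, with Gram matrix $N+\delta(e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T})$. Let $b_i$ be its dual basis and put
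$$p=a_1'+a_2'-\delta(b_1+b_2).$$
Then $\langle p,a_j'\rangle=N_{1j}+N_{2j}$ for all $j$, and $Q(p)=-2\delta+O(\delta^2)<0$.

The vector $a_0'=p+\sqrt{-Q(p)}\,f$ is null, and $a_0',\dots,a_d'$ is a basis of $U\oplus\mathbb Rf$. Its Gram matrix is nonnegative with zero diagonal, and its complex is $\Delta(N)$ with the edge $\{1,2\}$ subdivided. Its inverse is thus again a sphere matrix. Since $a_0'\to a_1+a_2$, all products with the $v_j$ stay positive.

Repeating this step, we reach $U=V'$. With $B_{ij}=\langle a_i,v_j\rangle>0$, we then have $v_j=\sum_i(N^{-1}B)_{ij}a_i$. Therefore $A=B^{\mathsf T}N^{-1}B$. ∎

## 7 Summary and future work

The existence of a polyhedral maximal enlargement is decided by the inertia of the quadratic and its ranks on the touching faces. Maximal simplices are governed by flag spheres, and their matrices generate the interior of the copositive cone under positive substitutions.

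Several questions remain. Our construction gives no useful bound on the number of facets, and such a bound would matter for computing cuts. For $m\ge4$, we have an obstruction but no characterization of the flag spheres that occur. In particular, we do not know whether the boundary of every flag simplicial polytope does. We also do not know whether Theorem 7 extends to all copositive matrices if $B$ may have zero entries and $m$ may grow.

## A Appendix

**Proof of Lemma 3.** A zero close enough to $z+u$ shares a cell with it, so it is orthogonal to $z+u$. By Lemma 1(a), it is then orthogonal to both $z$ and $u$.

(a) Inner zeros form an open subset of $Z(K)$, so $z+tu$ is inner for some $t\in(0,1)$. By the observation above, translation by $(1-t)u$ maps a neighborhood of $z+tu$ in $Z(K)$ into $Z(K)$. Thus $z+u$ is inner.

(b) A small neighborhood of $z+u$ in $Z(K)$ is homeomorphic to an open subset of $\mathbb R^m$ and lies in
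$$\rho^{-1}(Z(K_z))\cong\pi(Z(K_z))\times\mathbb R\subseteq\mathbb R^{m-1}\times\mathbb R.$$
Its image there is open by invariance of domain. Projecting to the first factor shows that $\rho(u)$ is inner.

(c) Let $v\in K\cap z^\perp$ with $\rho(v)\in F_{K_z}(\rho(u))$. Then $u-\varepsilon v+tz\in K$ for some $\varepsilon,t>0$. Hence $v\in F_K(u+tz)=F_K(u+z)$.

(d) Each inner zero lies in a cell of dimension $m$. There are finitely many cells and they are closed, so $z'$ also lies in such a cell $E$. By Lemma 1(a,b), $F_K(z')\subseteq E^\perp$. Since $E$ is isotropic of dimension $m$, we have $\operatorname{rk}E^\perp=n-m$. ∎

**Proof of Lemma 5.** The pointed cone $K$ meets $\{0\}\times\mathbb R^m$ only at $0$. By separation, some nonzero $e\in\mathbb R^n\times\{0\}$ has positive product with every point of $K\setminus\{0\}$. Adding to $K$ a thin polyhedral cone around $e$ preserves this property, nonnegativity and $Z(K)$. So we may assume $e\in\operatorname{int}K\cap\operatorname{int}K^*$.

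Let $Y$ be the compact set of unit vectors outside the interior of $\pi(Z(K))$. For a unit vector $\beta$, put
$$\Phi(\beta)=\{w\in K^*:\pi(w)=\beta,\ Q(w)\le0\}.$$

*Inequalities with uniform slack.* The set $K^*\cap\pi^{-1}(\beta)$ is nonempty because $e\in\operatorname{int}K^*$. Let $w=(\gamma,\beta)$ minimize $\|\gamma\|$ on it. The optimality conditions give $v=(\gamma,y)\in K$ with $\langle v,w\rangle=0$. Thus
$$Q(w)=Q(v-w)-Q(v)=-\|y-\beta\|^2-Q(v)\le0,$$
with equality only if $w=v\in Z(K)$. In particular, $\Phi(\beta)\neq\emptyset$. Now let $\beta\in Y$.

- If $\beta\notin\pi(Z(K))$, then $w+\delta e$ is a negative vector in $\operatorname{int}K^*$ for small $\delta>0$. This persists when its component $\beta$ is perturbed.
- If $\beta=\pi(z)$ for a zero $z$, then $\Phi(\beta)=\{z\}$ by (1), and $\langle v_j,z\rangle>0$ by hypothesis. Since $\Phi$ has a compact graph, $\Phi(\beta')$ is close to $z$ when $\beta'$ is close to $\beta$.

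By compactness of $Y$, there are $\eta>0$ and $w_\beta\in\Phi(\beta)$, for $\beta\in Y$, such that $\langle v_j,w_\beta\rangle\ge\eta$ for all $j$.

*A null graph with slack.* The cone
$$C=\big(Z(K)\cup\{w_\beta:\beta\in Y\}\big)^*$$
contains $K$ and is nonnegative by (1). Theorem 1 gives a null graph $\Lambda_0\subseteq C^*$, and $Z(K)\subseteq\Lambda_0$ by Lemma 2.

The $w_\beta$ are bounded, so $C$ agrees with $Z(K)^*$ near each $v_j$. If $w\in\Lambda_0$ is orthogonal to $v_j$, it is therefore nonnegative on all of $Z(K)^*$. Hence $w\in Z(K)^{**}\subseteq K$, and $w$ is $0$ or an inner zero. It follows that $\langle v_j,\Lambda_0(\beta)\rangle>0$ on the compact set $Y$.

*Making it polyhedral.* Let $W\subseteq\Lambda_0\setminus\{0\}$ consist of generators of the cells of $Z(K)$, together with the points above a finite $\delta$-net of the unit sphere. Since $e\in\operatorname{int}K$, we have $\langle e,\cdot\rangle>0$ on $W$.

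After an orthogonal change of coordinates in $\mathbb R^n$, the first $n$ entries of $e$ are positive. Start from the polyhedral null graph $\{((|y|,0),y):y\in\mathbb R^m\}$, with absolute values taken entrywise. Insert the points $w\in W$ one at a time using Lemma 4. At every stage $\langle e,\cdot\rangle$ is positive on the nonzero points of the current graph, so $-w$ is not in it. Points inserted earlier are kept.

The final graph $\Lambda$ contains $W$. Thus $Z(K)\subseteq\Lambda^*$, and $Z(K)\subseteq\Lambda$ by Lemma 2. By non-expansiveness, $\|\Lambda(\beta)-\Lambda_0(\beta)\|\le2\delta$ for all unit vectors $\beta$. For small $\delta$, therefore, $\langle v_j,\Lambda(\beta)\rangle>0$ on $Y$. Every point of $\Lambda\setminus Z(K)$ is a positive multiple of such a $\Lambda(\beta)$. ∎
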